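# What Learning Across Games Can Explain

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Mengel's model of learning across games, two agents learn how to group the games they face and what to do in each group. We determine which behavior the model can generate in a given collection of games when the agents' other games are unobserved. If the cost of a partition is its entropy, then for generic data the answer is exactly quantal response equilibrium, with an arbitrary shock distribution common to all games. No other concave cost based on class frequencies explains more. If the cost depends on the number of classes, as in the original model, the answer is an ordinal version of the same concept, in which players best respond within a random set of actions. The shocks are produced by categorization itself and persist as the noise in the learning rule vanishes. We also identify the learned partitions from observed play and revisit three experiments.

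*JEL Classification:* C72, C73, D83.

*Keywords:* Learning, Analogies, Quantal Response Equilibrium, Empirical Content.

## 1 Introduction

People bring to each strategic situation habits formed in many others. Mengel (2012) models this by letting two agents reinforce both their actions and the partitions they use to sort games into analogy classes. Finer distinctions are costly. She characterizes some outcomes for vanishing costs, and shows by example that positive costs can account for several laboratory anomalies.

Such an account relies on games played outside the laboratory, which the analyst does not see and is free to choose. It is therefore essential to know what the theory excludes. Mengel argues that certain reversals of the experimental findings could not be explained, but gives no general criterion. We provide one that is necessary and, for generic data, sufficient.

Consider an employee who meets a great variety of situations with a few routines. She keeps a routine if it is useful on average. In a particular situation she uses the best routine she has, which need not be the best available action. Her colleagues adapt to her, and this can keep her moving between several sets of routines. Someone who watches her in a single situation sees random mistakes. But the source of the randomness is the same in every situation, and this ties her mistakes together.

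We show that this tie is the entire empirical content of the model.

- Whatever the unobserved games, play at rest points approaches a quantal response equilibrium (QRE) as learning noise vanishes. Each player's shock distribution is the same in all games.
- Conversely, take any finite collection of games, any shock distribution with a density for each player, and any associated QRE of each game. With the entropy cost, these equilibria are jointly approximated by an asymptotically stable outcome of learning across games.
- With costs that count classes, the same equivalence holds for best responses within a random repertoire of actions.
- The distribution of repertoires can be recovered from sufficiently rich observations of play. It determines how often any two games without payoff ties are distinguished.

The converse is the main contribution. It derives QRE from reinforcement learning without payoff shocks, and it includes equilibria that are unstable when a game is learned alone.

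Section 2 describes the model and Section 3 states the results. Section 4 applies them to experiments. Section 5 treats competitive environments and the limits of the analysis, Section 6 covers earlier work, and Section 7 concludes. Proofs are in the appendices.

## 2 The Model

### 2.1 Games, Partitions, Costs

Player $i=1,2$ has an action set $A_i$ with $M_i\ge2$ elements. Let $M=\max_iM_i$. An *environment* is a finite set of games $\Gamma=\{1,\dots,J\}$ with payoffs $\pi^i_j(a_i,a_{-i})$ and frequencies $f_j>0$ summing to one. An *analogy class* is a nonempty set $g\subseteq\Gamma$, with frequency $f(g)=\sum_{j\in g}f_j$. There are $L$ partitions $G$ of $\Gamma$.

The reasoning cost $c(G)$ is a symmetric concave function of the vector $(f(g))_{g\in G}$, padded with zeros to length $J$. Merging two classes therefore never raises the cost. Two cases matter most.

- A *counting cost* is $c(G)=\Xi(|G|)$ with $\Xi$ strictly increasing. This is Mengel's specification. It is concave because mixing probability vectors can only enlarge their support.
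- An *entropy cost* is $c(G)=-\xi\sum_{g\in G}f(g)\log f(g)$ with $\xi>0$.

### 2.2 Learning

We omit the player index where possible. A player draws partition $G$ with probability $q_G$ and uses the mixed action $p_g$ in class $g$. She holds class $g$ with probability $\rho_g=\sum_{G\ni g}q_G$, so her play in game $j$ is $\sigma_j=\sum_{g\ni j}\rho_gp_g$. Put
$$u_j(a)=\pi^i_j(a,\sigma_j^{-i}),\qquad y_g=\sum_{j\in g}f_ju_j,\qquad \Pi_G=\sum_{g\in G}p_g\cdot y_g-c(G),\qquad \bar\Pi=\sum_Gq_G\Pi_G .$$
The mean dynamics of reinforcement learning are
$$\dot p_g(a)=p_g(a)\,\rho_g\,\big(y_g(a)-p_g\cdot y_g\big)+\varepsilon\big(1-M_ip_g(a)\big),\tag{1}$$
$$\dot q_G=q_G(\Pi_G-\bar\Pi)+\lambda\varepsilon(1-Lq_G).\tag{2}$$
These are equations (5)–(6) in the August 2008 version of Mengel's paper. As there, the noise $\varepsilon$ tends to zero with $\lambda$ fixed. We require enough experimentation with partitions for unused classes to receive some practice.

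**Assumption A1.** $\lambda\ge13M^2$.

This bound does not depend on the environment. We call a rest point *stable* if all eigenvalues of the linearization have negative real part, which implies asymptotic stability. A *limit state* is a limit of rest points as $\varepsilon\to0$. Adding a constant to the payoffs of a game leaves (1)–(2) unchanged, so we do not insist on positive payoffs.

### 2.3 Patterns of Play

The analyst observes $n$ games and a *pattern* $\hat\sigma=(\hat\sigma^1_j,\hat\sigma^2_j)_{j\le n}$ of mixed actions. Let $\hat u^i_j(a)=\pi^i_j(a,\hat\sigma_j^{-i})$.

**Definition 1.** A cost function *explains* $\hat\sigma$ if for every $\delta>0$ there is an environment containing the $n$ games with the following property. For all sufficiently small $\varepsilon$, the system (1)–(2) has a stable rest point at which play in these games is within $\delta$ of $\hat\sigma$.

**Definition 2.** The pattern is a *QRE pattern* if for each player there are a random vector $\eta\in\mathbb R^{A_i}$ and random actions $s_1,\dots,s_n$ such that $s_j$ has law $\hat\sigma_j$ and almost surely
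$$s_j\in\arg\max_a\ \big(\hat u_j(a)+\eta_a\big)\quad\text{for all }j\le n.$$
It is *tie-free* if $\eta$ can be chosen so that these maximizers are almost surely unique. It is an *ordinal pattern* if the displayed condition can be replaced by $s_j\in\arg\max_{a\in S}\hat u_j(a)$ for a random nonempty set $S\subseteq A_i$, called the *repertoire*.

This is the equilibrium of McKelvey and Palfrey (1995) with one shock distribution per player for all games. We do not require shocks to be independent across actions or to have mean zero. Shocks with a density give tie-free patterns. Ordinal patterns are the QRE patterns in which each shock is either zero or prohibitive.

A pattern is *generic* if, for each player, no $\hat u_j$ has two equal entries and
$$\sum_{r=1}^m\big[\hat u_{j_r}(a_r)-\hat u_{j_r}(a_{r+1})\big]\neq0$$
for all $m\ge2$, distinct games $j_1,\dots,j_m$ and distinct actions $a_1,\dots,a_m$, where $a_{m+1}=a_1$. This excludes finitely many hyperplanes of payoff vectors.

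## 3 Results

### 3.1 Action Choices

We begin with what the model rules out.

**Proposition 1.** *In any environment and for any cost function, play at a limit state is a QRE pattern. For counting costs it is an ordinal pattern. The same conclusions hold for every pattern that the cost function explains.*

**Proof.** Appendix B. ■

The shock to an action is minus the marginal cost of enlarging the class in which that action is taken. This marginal cost is the same for every game that might be added to the class. It is random because the player mixes over partitions.

One might expect stability to impose many further restrictions. It does not.

**Proposition 2.** *Let $\xi>0$ be arbitrary.*

*(i) The entropy cost explains every tie-free QRE pattern.*

*(ii) The counting cost $\Xi(Z)=\xi\log Z$ explains every ordinal pattern in which no $\hat u^i_j$ has two equal entries.*

**Proof.** Appendix C. ■

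Part (i) covers logit and probit equilibria at every precision and on every branch, with the branch chosen freely in each game.

The proof adds three kinds of games to the observed ones. Decision problems make all the required ways of classifying equally attractive. Inspection games let each player profit if the other classifies with the wrong probabilities. Finally, a mirror image of each observed game cancels its strategic feedback whenever the two are placed in the same class.

Experimentation sometimes separates a game from its mirror. The remaining feedback is then of order $\varepsilon$, which is also the order of the damping in (1)–(2). The key step shows that damping prevails when inspections are rare but almost worthwhile.

The two propositions give our main result.

**Theorem.** *Let $\hat\sigma$ be generic.*

*(i) The following are equivalent: some cost function explains $\hat\sigma$; every entropy cost explains $\hat\sigma$; $\hat\sigma$ is a QRE pattern.*

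*(ii) Some counting cost explains $\hat\sigma$ if and only if $\hat\sigma$ is an ordinal pattern.*

**Proof.** Appendix C. ■

Both conditions can be checked by linear programming. In (ii), for example, the unknowns are the probabilities $\mu(S)\ge0$ of each player's repertoires. The constraints are
$$\hat\sigma_j(a)=\mu\{S:\ a\text{ maximizes }\hat u_j\text{ on }S\}\quad\text{for all }j,a.$$
Neither the unobserved games nor the size of the cost appears in them.

### 3.2 Partitions

The same reasoning tells us which games are distinguished. Draw a partition from $q$ and, independently, an action from $p_g$ for each of its classes. This gives a random *plan* $s:\Gamma\to A_i$. Let $\mu$ be the law of its range.

**Proposition 3.** *Consider a limit state under a counting or entropy cost.*

*(i) Almost surely, two games share a class if and only if the plan gives them the same action. The law of the plan minimizes expected cost among all laws with marginals $(\sigma_j)_{j\in\Gamma}$. If $J=2$, the games are distinguished with probability $\frac12\|\sigma_1-\sigma_2\|_1$.*

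*(ii) Suppose the cost is a counting cost. If every action in $B$ is worse in game $j$ than every action outside $B$, then $\sigma_j(B)=\mu\{S\subseteq B\}$. If each nonempty $B$ has this property in some game $j(B)$, then*
$$\mu(S)=\sum_{\varnothing\ne B\subseteq S}(-1)^{|S\setminus B|}\,\sigma_{j(B)}(B).$$
*Two games whose payoff vectors $u_j$ have no ties are distinguished with probability equal to the $\mu$-measure of the sets on which their best actions differ.*

**Proof.** Appendix B. ■

Under counting costs, learned similarity is therefore ordinal. Two games in which a player has the same strict ranking of actions, given actual opposing play, are never distinguished. This holds however far apart their payoff matrices are.

## 4 Learning Across Games and Experiments

We use three experiments of Goeree and Holt (2001), with payoffs and frequencies as reported in the 2008 version of Mengel's paper. The frequencies are treated as exact, so these are illustrations and not statistical tests.

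### 4.1 The Traveler's Dilemma

Each player claims an integer amount between 180 and 300. Both receive the smaller claim, and the higher claimant pays $R$ to the lower. Most subjects claim 300 when $R=5$ and 180 when $R=180$. Mengel remarks that her model could not produce the opposite finding. This is true for every cost in our class.

**Claim 1.** *No cost function explains the pattern in which both players claim 180 when $R=5$ and 300 when $R=180$.*

**Proof.** Appendix D. ■

### 4.2 Kreps Games

| | Left | Middle | Non-Nash | Right |
|---|---|---|---|---|
| Top | 500, 350 | 300, 345 | 310, 330 | 320, 50 |
| Bottom | 300, 50 | 310, 200 | 330, 330 | $x,y$ |

For $(x,y)=(350,340)$ the row and column frequencies are $(.84,.16)$ and $(.24,.12,.64,0)$. For $(650,700)$ they are $(.04,.96)$ and $(0,0,.16,.84)$. Mengel accounts for the most common choices using heterogeneous costs. A single cost can account for all the frequencies.

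**Claim 2.** *The counting cost $\xi\log Z$ explains this pattern.*

**Proof.** Appendix D. ■

### 4.3 A Trust Game

The row player chooses a safe action, with payoffs $(80,50)$, or a risky one. The risky action yields $(20,x)$ if the column player punishes and $(90,70)$ otherwise. When $x=10$, the risky action has frequency .84 and punishment has frequency 0. When $x=68$, the frequencies are .48 and .25.

**Claim 3.** *No counting cost explains this pattern. Every entropy cost does.*

**Proof.** Appendix D. ■

Punishment is a mistake in both games, and it is more common when it is cheaper. Counting costs cannot produce such sensitivity to stakes, whatever happens outside the laboratory.

## 5 Extensions and Discussion

### 5.1 Competitive Environments

Information about the environment sharpens the prediction.

**Proposition 4.** *If all games are constant-sum, then for every cost function and every $\varepsilon>0$ there is exactly one rest point, and it is stable.*

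*Suppose also that the cost is a counting cost and that every permutation of $A_i$ maps the environment onto itself. Then at a limit state there are probabilities $m_1,\dots,m_{M_i}$ such that, in every game where her payoff vector has no ties, player $i$ takes her $r$-th best action with probability*
$$\sum_{k=1}^{M_i}m_k\binom{M_i-r}{k-1}\Big/\binom{M_i}{k}.$$

**Proof.** Appendix D. ■

### 5.2 Scope of the Results

The environments of Proposition 2 are built for the pattern at hand, and the observed games are rare in them. Rarity is what allows a small cost to sustain departures from best response. For each fixed $\varepsilon$ the stable point survives small changes in payoffs and frequencies. We do not claim that the permitted change is uniform in $\varepsilon$.

Our stability results are local, and we say nothing about trajectories that do not converge. For nongeneric patterns a gap between Propositions 1 and 2 remains. The constant in A1 has not been optimized.

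## 6 Related Literature

The model and the proposal to explain experiments through outside games are due to Mengel (2012). Samuelson (2001) shows how games can be handled by reasoning designed for other games when complexity is costly. In Jehiel (2005), analogy classes restrict beliefs and not actions. Jehiel and Weber (2026) make those classes endogenous and find that equilibrium may require mixing over partitions. These papers do not characterize the behavior attainable when the environment is unknown.

Haile, Hortaçsu and Kosenok (2008) show that QRE places no restriction on a single game, but does restrict play across games when the shock distribution is fixed. Melo, Pogorelskiy and Shum (2019) test the resulting cyclic monotonicity inequalities. Adding the inequalities of Definition 2 around a cycle of games shows that every QRE pattern satisfies them. By Proposition 1, their test is therefore also a test of learning across games. Repertoires are random consideration sets, as in Manzini and Mariotti (2014) but without independence across alternatives. The formula in Proposition 4 is a case of rank-dependent choice (Goeree et al., 2019).

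Earlier learning foundations for QRE put the shocks into payoffs or the choice rule (Fudenberg and Kreps, 1993; Hofbauer and Sandholm, 2002). In rational inattention, mutual information costs give logit choice (Matějka and McKay, 2015), and other random utility models come from changing the cost function (Fosgerau et al., 2020). Saint-Paul (2017) studies entropy constraints on deterministic decision rules. In our result one cost function approximates the behavior induced by every shock density, and strategic interaction determines which one arises.

Several tools are borrowed. The optimality condition behind Proposition 1 and the code-length representation of costs come from quantization theory (Lloyd, 1982; Chou, Lookabaugh and Gray, 1989). The use of quadratic forms to study perturbed reinforcement follows Hopkins (2002) and Hofbauer and Hopkins (2005). We also use the Gumbel identities of logit choice (McFadden, 1974), the cycle argument of Rochet (1987), and Möbius inversion for random sets (Shafer, 1976).

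## 7 Conclusions

Learning across games is refutable even when most of the games are unobserved. Generically, it has the same implications as QRE with a common shock distribution, or as its ordinal version if costs count classes. Choice frequencies in a fixed collection of games therefore cannot separate the two theories. Their difference lies in the origin of the shocks. Under learning across games, the shock distribution can change when a subject's other games change, and this can be tested by controlling those games in the laboratory.

## A Appendix: Rest Points

Fix a player and, for now, arbitrary payoff vectors $(u_j)$. For a plan $s$, let $G(s)$ be its partition into level sets. Put
$$U(s)=\sum_jf_ju_j(s_j)-c(G(s)),\qquad V=\max_sU(s),\qquad V_G=\sum_{g\in G}\max_ay_g(a)-c(G).$$
Since merging does not raise costs, $V=\max_GV_G$, and this maximum is attained with at most $M$ classes.

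On the interior of the player's state space, with coordinates $x_\alpha$, define
$$R(x)=\bar\Pi+\lambda\varepsilon\sum_G\log q_G+\varepsilon\sum_{g,a}\log p_g(a).$$
Then (1)–(2) read $\dot x_\alpha=x_\alpha(\partial_\alpha R-\sum_{\alpha'}x_{\alpha'}\partial_{\alpha'}R)$, with the sum taken over the simplex containing $\alpha$. Rest points are interior. They are exactly the states at which each player is at a critical point of her own $R$, that is,
$$\rho_g\big(y_g(a)-p_g\cdot y_g\big)=\varepsilon\Big(M_i-\frac1{p_g(a)}\Big),\qquad \frac{\lambda\varepsilon}{q_G}=\bar\Pi+L\lambda\varepsilon-\Pi_G.\tag{3}$$
In particular,
$$\max_ay_g(a)-p_g\cdot y_g\le M\varepsilon/\rho_g\le M\varepsilon/q_G\quad\text{whenever }g\in G.\tag{4}$$

**Lemma 1.** *At a critical point of $R$ the following hold.*

*(i) $\bar\Pi\ge V-L\lambda\varepsilon$.*

*(ii) $\lambda\varepsilon/q_G\ge V-V_G$ for all $G$, and $\lambda\varepsilon/q_G\le2(V-V_G+L\lambda\varepsilon)$ if $|G|\le M$.*

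*(iii) $\sum_{g\in G}q_G/\rho_g\le4(M+1)$ for all $G$.*

*(iv) Let $\varepsilon\to0$ along a sequence on which the payoff vectors and critical points converge. In the limit, the random partition $G$ and plan $s$ satisfy $U(s)=V$ and $c(G)=c(G(s))$ almost surely.*

**Proof.** If $|G|\le M+2$, then (4) and A1 give $V_G-\Pi_G\le\lambda\varepsilon/(2q_G)$. With (3),
$$0<\lambda\varepsilon/(2q_G)\le\bar\Pi+L\lambda\varepsilon-V_G.\tag{5}$$
Taking $G$ with $V_G=V$ proves (i). Part (ii) follows from (3), (5), (i) and the bounds $\Pi_G\le V_G$ and $\bar\Pi\le V$.

For (iii) we may assume $Z=|G|\ge2$. Assign a best action to each class and fix $g\in G$. For $h\in G\setminus\{g\}$, form $G^h$ by keeping $g$ and $h$ and merging the other classes according to their assigned actions. Then $|G^h|\le M+2$ and $V_{G^h}\ge V_G\ge\Pi_G$. So (3) and (5) give $q_{G^h}\ge q_G/2$.

Since $h$ is a class of $G^h$ other than $g$, at most $M+1$ choices of $h$ produce the same partition. Hence $\rho_g\ge(Z-1)q_G/(2M+2)$. Summing $q_G/\rho_g$ over $g$ proves (iii).

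Finally, $\bar\Pi$ is the expectation of $U(s)-[c(G)-c(G(s))]$, and the bracket is nonnegative. Thus (iv) follows from (i). ■

For a complex tangent vector $dx$, write $z_\alpha=dx_\alpha/x_\alpha$, with components $z_G$ and $z_{ga}$. The prefix $d$ denotes induced first-order changes. Let $Q$ be the Hermitian form given by the Hessian of $R$ in the player's own variables, evaluated at $dx$.

**Lemma 2.** *At a critical point, $-2\lambda\varepsilon\|z\|^2\le Q\le-\frac\varepsilon2\|z\|^2$. Consequently $R$ has exactly one critical point. It maximizes $R$ and depends continuously on $(u_j)$.*

**Proof.** By (3),
$$dp_g\cdot y_g=-\frac{\varepsilon}{\rho_g}\sum_az_{ga}.\tag{6}$$
With $t_g=d\rho_g/\rho_g$, this gives
$$Q=-\lambda\varepsilon\sum_G|z_G|^2-\varepsilon\sum_{g,a}|z_{ga}|^2-2\varepsilon\operatorname{Re}\sum_{g,a}\bar t_gz_{ga}.$$
Jensen's inequality gives $|t_g|^2\le\sum_{G\ni g}(q_G/\rho_g)|z_G|^2$. By Lemma 1(iii), $\sum_g|t_g|^2\le4(M+1)\sum_G|z_G|^2$.

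Now use $2|tz|\le2|t|^2+|z|^2/2$ and $8M(M+1)\le12M^2$. The last term of $Q$ is at most
$$12M^2\varepsilon\sum_G|z_G|^2+\frac\varepsilon2\sum_{g,a}|z_{ga}|^2$$
in absolute value. Both bounds follow from A1.

Every critical point is thus a nondegenerate local maximum. Since $R\to-\infty$ at the boundary, every trajectory of gradient ascent converges to one of them. Their basins are open and disjoint and cover a connected set, so there is only one. Continuity follows from uniqueness of the maximizer. ■

**Lemma 3.** *Let $dx$ be an eigenvector of the linearization of the two-player system at a rest point, with eigenvalue $\kappa$. For each player there is a number $b_0$ such that, for all $G$,*
$$\Big(\kappa+\frac{\lambda\varepsilon}{q_G}\Big)z_G=\sum_{g\in G}\Big(p_g\cdot dy_g-\frac\varepsilon{\rho_g}\sum_az_{ga}\Big)-b_0.\tag{7}$$
*Moreover, summing over the coordinates of both players,*
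$$\kappa\sum_\alpha x_\alpha|z_\alpha|^2=Q^1+Q^2+\sum_jf_j\sum_i\pi_j^i\big(\overline{d\sigma_j^i},d\sigma_j^{-i}\big).\tag{8}$$

**Proof.** Linearization gives $\kappa z_\alpha=d(\partial_\alpha R)$ minus a constant on each simplex. For $\alpha=G$ this is (7), by (6). Multiply by $\overline{dx_\alpha}$ and sum. The constants vanish because $dx$ is tangent, which leaves (8). ■

The real part of the last term of (8) is $\sum_jf_j\operatorname{Re}W_j(\overline{d\sigma^1_j},d\sigma^2_j)$, where $W_j$ is the sum of the two payoff functions. Payoff terms that depend on only one player's action contribute nothing to that last term, since each $d\sigma^i_j$ sums to zero.

## B Appendix: Proofs of Propositions 1 and 3

**Proof of Proposition 1.** By Lemma 1(iv), the plan $s$ is almost surely optimal. Let $S$ be its range and $w\in\Delta(S)$ the frequencies of its actions. The cost is concave on $\Delta(S)$ and $w$ is relatively interior, so there is a supergradient $-\eta$ at $w$. Reassigning game $j$ to $a\in S$ raises $U$ by at least
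$$f_j\big[u_j(a)+\eta_a-u_j(s_j)-\eta_{s_j}\big].$$
This quantity is therefore nonpositive. Making $\eta$ sufficiently negative outside $S$ gives Definition 2. With counting costs, such a reassignment never raises the cost, so $s_j$ maximizes $u_j$ on $S$.

An explained pattern is a limit of patterns arising at limit states, so it remains to prove closedness. Fix a tuple $(s_1,\dots,s_n)$. The set of $(u_1,\dots,u_n)$ for which it is maximizing for some $\eta$ is a projection of a polyhedron, hence closed. The corresponding set for repertoires is a finite union of polyhedra. Given a convergent sequence of patterns, take a subsequence on which the laws of the tuples converge. Every tuple with positive limiting probability is then maximizing, for some $\eta$ or $S$, at the limiting payoff vectors. ■

**Proof of Proposition 3.** For both costs, merging classes strictly lowers the cost. Lemma 1(iv) therefore gives $G=G(s)$ almost surely. Any law of plans with the same marginals has the same gross payoff and a net payoff of at most $V$. Its expected cost is thus no smaller. For $J=2$, minimizing cost means minimizing $\Pr(s_1\ne s_2)$, and the minimum is the total variation distance.

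In (ii), $s_j$ is best in $S$, so $s_j\in B$ exactly when $S\subseteq B$. Möbius inversion gives the formula. The last statement follows from (i). ■

## C Appendix: Proofs of Proposition 2 and the Theorem

We treat both costs together. Dividing payoffs, costs and $\varepsilon$ by $\xi$ only rescales time, so take $\xi=1$. Fix $\delta>0$. Objects without a player index are defined separately for each player.

### C.1 The Environment

**Codes.** In the entropy case, a *code* is any $\nu\in\Delta(A_i)$. In the counting case, it is a uniform distribution on a nonempty subset of $A_i$. With $\log0=-\infty$, in both cases
$$U(s)=\max_\nu\sum_lf_l\big[u_l(s_l)+\log\nu_{s_l}\big].\tag{9}$$
A maximizer $\nu(s)$ is the vector of action frequencies of $s$ in the first case, and the uniform distribution on its range in the second.

Choose a finite set of codes $T_0$ and a law $\mu$ on it such that the unique maximizer of $\hat u_j+\log\nu$ has law $\hat\sigma_j$ for every $j\le n$. In the counting case, take all codes. In the entropy case, take one code $\nu\propto e^\eta$ for each tuple of positive probability, with $\eta$ making that tuple strictly optimal. In both cases $T_0$ contains a code $\nu^*$ with full support.

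The *hyperplanes of $\nu$* are the sets $\{v:v(a)+\log\nu_a=v(b)+\log\nu_b\}$ for distinct $a,b\in\operatorname{supp}\nu$. Call the hyperplanes of codes in $T_0$ *walls*, and the components of their complement *cells*. We may assume that no $\hat u_j$ lies on a wall. This is the hypothesis in the counting case, and a small perturbation of the codes achieves it in the entropy case.

Let $T\supseteq T_0$ be the set of codes all of whose hyperplanes are walls. It is finite, because a code is determined by its support and its probability ratios.

**Base games.** Let $\zeta^1,\zeta^2$ be independent vectors of independent, mean-zero, unit-scale Gumbel variables. For any code,
$$E\max_a(\zeta_a+\log\nu_a)=0,\qquad\Pr(a\text{ is the maximizer})=\nu_a.$$
For each pair of cells $(K^1,K^2)$, create a game with frequency $\Pr(\zeta^1\in K^1)\Pr(\zeta^2\in K^2)$. Player $i$ receives $v^i(a_i)$ in it, where $v^i=E[\zeta^i\mid\zeta^i\in K^i]\in K^i$. Call this environment $\Gamma_0$. Jensen's inequality gives
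$$\sum_{l\in\Gamma_0}f_l\max_a\big(v_l(a)+\log\nu_a\big)\le0,\quad\text{with equality if and only if }\nu\in T.\tag{10}$$
Indeed, for $\nu\in T$ the maximum is affine on every cell. If a hyperplane of $\nu$ is not a wall, consider its relatively open part on which the two tied actions beat all others. This part meets some cell, and Jensen's inequality is strict on that cell.

By (9) and (10), the value in $\Gamma_0$ is zero. The optimal plans are exactly those that, for some $\nu\in T$, maximize $v_l+\log\nu$ in every game.

**Small games.** For each player fix two actions $b\ne b'$. Choose a vector $r^+$ that lies on exactly one wall and for which $r^++\log\nu^*$ is maximized exactly at $b$ and $b'$. Obtain $r^-$ by raising coordinate $b$ slightly. Then $r^-$ lies on no wall, and for each $\nu\in T$ one of the following holds:

- $r^++\log\nu$ and $r^-+\log\nu$ have the same unique maximizer;
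- their sets of maximizers are $\{b,b'\}$ and $\{b\}$, respectively.

We add the following games, each with frequency $\varphi$. Each is given a *nominal* payoff vector $v^i_l$ for each player.

1. Each observed game $j$, with nominal vectors $\hat u^1_j,\hat u^2_j$.
2. Its mirror $j'$, with payoffs $2\hat u^i_j(a_i)-\pi^i_j(a_i,a_{-i})$ and the same nominal vectors.
3. Two games $k^+,k^-$ for each triple $k=(i,j,a)$ with $j\le n$ and $a\in A_i$. Player $i$ is the *subject* and has nominal vector $\hat u^i_j$. Her opponent is the *inspector* and has his own $r^\pm$ as nominal vector. Each receives the nominal payoff of the action he or she takes. In addition, the subject pays the inspector
$$\pm\theta\,\mathbf 1\{a_{-i}=b'\}\big(\mathbf 1\{a_i=a\}-\tau_k\big),\qquad\tau_k=\hat\sigma^i_j(a)+\sqrt\varphi.$$

Here $\theta=\Delta/8$, where $\Delta$ is the smallest positive finite value of $\max_{a'}(v(a')+\log\nu_{a'})-v(a)-\log\nu_a$. The minimum is over both players, nominal vectors $v$ of small games, $\nu\in T$ and actions $a$.

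Assign each small game to a pair of cells whose closures contain its nominal vectors. Subtract its frequency from the corresponding base game. Adjust that base game's vectors so that the frequency-weighted sum of nominal vectors assigned to the pair is unchanged. In base games, nominal and actual payoffs coincide.

For small $\varphi$ the adjusted vectors stay in their cells. Since the maximum is affine on closed cells, the resulting environment $\Gamma$ satisfies
$$\sum_{l\in\Gamma}f_l\max_a\big(v_l(a)+\log\nu_a\big)=0\quad\text{for all }\nu\in T.\tag{11}$$

The number of games does not depend on $\varphi$. Below, the constants in $O(\cdot)$ and the positive constants denoted $\beta$ are independent of $\varphi$ and $\varepsilon$. The value of $\beta$ may change between occurrences.

**Truncation.** Choose closed convex neighborhoods $N^i_j$ of $\hat\sigma^i_j$ in $\Delta(A_i)$, of radius less than $\delta$. Take them so small that opposing play in them keeps all entries of $u_j$ and $u_{j'}$ within $\Delta/4$ of $\hat u_j$.

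Define *truncated* payoff vectors by first replacing opposing play in $j$ and in $j'$ by its nearest point in $N_j^{-i}$. In every small game, truncated vectors are within $\Delta/4$ of nominal ones.

### C.2 Optimal Plans

Call a plan *good*, with code $\nu\in T$, if it maximizes $v_l+\log\nu$ in every game $l$. A good plan takes the same action in $j$, in $j'$, and in all inspection games for $j$ in which the player is the subject. For the inspector,
$$I_k(s)=\mathbf 1\{s_{k^+}=b'\}-\mathbf 1\{s_{k^-}=b'\}\in\{0,1\}.$$
We say that he *inspects* $k$ if $I_k=1$. Every code in $T$ has a good plan that never inspects. With code $\nu^*$, any set of inspections is possible.

**Lemma 4.** *For small $\varphi$ and any truncated payoff vectors, the following hold.*

*(i) The nominal payoff of a good plan, net of its cost, is a number $e(s)\ge0$ with $e(s)=O(\varphi^2)$.*

*(ii) Every other plan has $U(s)\le V-\beta\varphi$.*

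*(iii) Every partition separating some $j$ from $j'$ has $V_G\le V-\beta\varphi$.*

**Proof.** (i) The action frequencies of a good plan are $w=\nu+O(\varphi)$, with the same support as $\nu$. By (11), $e(s)=-\sum_aw_a\log\nu_a-c(G(s))$. This is zero in the counting case. In the entropy case it is the relative entropy of $w$ with respect to $\nu$, which is nonnegative and $O(\varphi^2)$.

(ii) By (i), $V\ge-O(\varphi)$. If the restriction of $s$ to the base games is not optimal in $\Gamma_0$, then $U(s)\le-\beta$ for small $\varphi$. Otherwise this restriction has a code $\nu\in T$. In the counting case, using an action outside $\operatorname{supp}\nu$ again gives $U(s)\le-\beta$.

In all remaining cases, $\nu(s)=\nu+O(\varphi)$. As $s$ is not good, it fails to maximize $v_l+\log\nu$ in some small game $l$. Correct that action while keeping the code $\nu(s)$ in (9). The gain is at least $\varphi(\Delta-\Delta/2-o(1))$ as $\varphi\to0$. This also covers $s_l\notin\operatorname{supp}\nu$, since then $\log\nu(s)_{s_l}\to-\infty$.

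(iii) Give each class a best action, obtaining a plan $s$. Then $V_G=U(s)-[c(G)-c(G(s))]$. If $s$ is not good, apply (ii). If it is good, the classes of $j$ and $j'$ have the same action. Merging them saves at least $2\varphi\log2$ in the entropy case and at least $\log(J/(J-1))$ in the counting case. ■

### C.3 Existence of Rest Points Near the Pattern

Given a profile of play $\sigma$, compute the truncated payoff vectors. Let each player take her unique maximizer of $R$, and record the resulting play. This map is continuous by Lemma 2. By Brouwer's theorem it has a fixed point. Denote the associated state by $x_\varepsilon$.

Consider any limit of these states as $\varepsilon\to0$, with $\varphi$ fixed. By Lemmas 1(iv) and 4(ii), only good plans are used. For $k=(i,j,a)$, let $P_k=\sigma^i_j(a)$ and let $h_k\ge0$ be the probability that $k$ is inspected.

Play is the same in $j$ and $j'$, so their truncated payoff vectors sum to $2\hat u_j$. Every good plan of player $i$ therefore earns
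$$U^i(s)=e(s)+\theta\varphi\Big[\sum_{k:\,i\text{ inspector}}I_k(s)(P_k-\tau_k)-\sum_{k=(i,j,a)}h_k\big(\mathbf 1\{s_j=a\}-\tau_k\big)\Big].\tag{12}$$
Average (12) over the plans used, all of which are optimal, and add across players. The transfers cancel, so $V^1+V^2=O(\varphi^2)$.

On the other hand, a player can draw a code from $\mu$ and never inspect. Hence
$$V^i\ge\theta\varphi^{3/2}\sum_{k:\,i\text{ subject}}h_k\ge0.$$
It follows that $V^i=O(\varphi^2)$ and $h_k=O(\sqrt\varphi)$.

Next apply (12) to the inspector's plan that has code $\nu^*$ and inspects only $k$. Its payoff is at most his value, so $P_k\le\hat\sigma^i_j(a)+O(\sqrt\varphi)$. Both $P_k$ and $\hat\sigma^i_j(a)$ sum to one over $a$, so this bound is two-sided. Using (12) once more, we obtain
$$h_k=O(\sqrt\varphi),\qquad P_k-\hat\sigma^i_j(a)=O(\sqrt\varphi),\qquad V-U(s)=O(\varphi^{3/2})\ \text{ for every good }s.\tag{13}$$

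For small $\varphi$, every limit thus has play in $j$ and $j'$ in the interior of $N^i_j$ relative to $\Delta(A_i)$. Truncation is then inactive for all small $\varepsilon$. So $x_\varepsilon$ is a rest point of (1)–(2), with play within $\delta$ of $\hat\sigma$.

### C.4 Stability

Suppose that along a sequence $\varepsilon\to0$ the linearization at $x_\varepsilon$ has an eigenvalue $\kappa$ with $\operatorname{Re}\kappa\ge0$. Normalize its eigenvector by $\|z\|=1$. The Jacobians are bounded, so we may assume that $x_\varepsilon$, $\kappa$ and $z$ converge.

With expectations taken over the random partition and plan,
$$d\sigma_l(a)=E\big[Y\,\mathbf 1\{s_l=a\}\big],\qquad Y=z_G+\sum_{g\in G}z_{g\,s(g)},\qquad|Y|\le J+1,\tag{14}$$
where $s(g)$ is the action drawn for class $g$. Let $D$ be the maximum of $|d\sigma^i_j(a)|$ over both players, observed games $j$ and actions $a$. We show that in the limit $D\ge\beta$ and also $D=O(\sqrt\varphi)$.

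*Step 1: the eigenvector moves play in an observed game.* By Lemmas 1(ii) and 4(iii), partitions separating $j$ from $j'$ have total probability $O(\varepsilon/\varphi)$. By (14), $d\sigma_j-d\sigma_{j'}=O(\varepsilon/\varphi)$.

Take real parts in (8). Base games and inspection games contribute nothing, because the sum of their payoffs is additively separable. Also $W_{j'}=-W_j$ up to separable terms. Lemma 2 now gives
$$\frac\varepsilon2\le\varphi\sum_{j\le n}\operatorname{Re}\Big[W_j\big(\overline{d\sigma^1_j},d\sigma^2_j\big)-W_j\big(\overline{d\sigma^1_{j'}},d\sigma^2_{j'}\big)\Big]=O\big(\varepsilon(D+\varepsilon/\varphi)\big).$$
Divide by $\varepsilon$ and pass to the limit. This gives $D\ge\beta$.

*Step 2: the eigenvalue is small.* Now take the limit of (8) itself. By Lemma 2, $Q^1$ and $Q^2$ vanish. Only good plans have positive probability. By (14), a player's $d\sigma$ is therefore the same in $j$, in $j'$, and in the inspection games for $j$ in which she is the subject. In particular, the terms for $j$ and $j'$ cancel.

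For the inspector, (13) and (14) give
$$d\sigma_{k^+}(b')-d\sigma_{k^-}(b')=E[YI_k]=O(\sqrt\varphi).$$
The transfers in $k^+$ and $k^-$ have opposite signs, so each such pair contributes $O(\varphi^{3/2})$. Hence
$$|\kappa|\sum_\alpha x_\alpha|z_\alpha|^2=O(\varphi^{3/2}).$$
By (14) and Cauchy–Schwarz, $D^2=O(\sum_\alpha x_\alpha|z_\alpha|^2)$. Step 1 then gives $|\kappa|=O(\varphi^{3/2})$ in the limit.

*Step 3: such an eigenvector barely moves observed play.* Fix $k=(i,j,a)$. Let $s$ be the inspector's good plan with code $\nu^*$ and no inspections. Let $s'$ differ from it only by inspecting $k$. Take $G=G(s)$.

Since $V_G\ge U(s)$, Lemma 1(ii) and (13) give $\varepsilon/q_G=O(\varphi^{3/2})$ for all sufficiently small $\varepsilon$ in the sequence. The same bound holds for $\varepsilon/\rho_g$ when $g\in G$.

The plan $s$ uses every action, each with frequency at least $\beta$. Changing the action of a whole class $g$ merges it with another class and saves at least $\beta$ in cost. But $s$ is within $O(\varphi^{3/2})$ of optimal. So for small $\varphi$, the entry $y_g(s(g))$ exceeds every other entry of $y_g$ by at least $\beta$. By (4), $p_g(s(g))=1-O(\varphi^{3/2})$.

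Substitute these bounds and Step 2 into (7), noting that $dy_g=O(1)$. The result is
$$\sum_lf_l\,du_l(s_l)-b_0=O(\varphi^{3/2}).$$
The same argument applies to $s'$, with the same $b_0$. The two plans differ only in game $k^+$, so subtraction gives
$$\theta\varphi\,d\sigma^i_{k^+}(a)=O(\varphi^{3/2}).$$
In the limit $d\sigma^i_{k^+}=d\sigma^i_j$. As $k$ was arbitrary, $D=O(\sqrt\varphi)$.

All constants are independent of $\varphi$, so Steps 1 and 3 are incompatible once $\varphi$ is small enough. For such $\varphi$, the rest point $x_\varepsilon$ is stable for all sufficiently small $\varepsilon$. This proves Proposition 2. ■

### C.5 Proof of the Theorem

Given Propositions 1 and 2, it remains to show that a generic QRE pattern is tie-free. Take a tuple $(s_j)$ of positive probability and consider the system
$$\eta_a-\eta_{s_j}\le\hat u_j(s_j)-\hat u_j(a)-t\qquad(j\le n,\ a\ne s_j).$$
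A finite system of difference constraints is solvable if and only if the right-hand sides have a nonnegative sum around every simple cycle.

This system is solvable at $t=0$. A simple cycle passes through distinct actions $s_j$, hence through distinct games, so genericity makes all cycle sums strictly positive. The system is therefore solvable for some $t>0$. Assigning such a solution to each tuple gives a tie-free representation. ■

## D Appendix: Proofs from Sections 4 and 5

**Proof of Claim 1.** When $R=5$ and the opponent claims 180, claiming 180 beats claiming 300 by 5. A QRE pattern thus needs $\eta_{300}-\eta_{180}\le5$ almost surely. When $R=180$ and the opponent claims 300, claiming 180 beats claiming 300 by 60. It thus also needs $\eta_{300}-\eta_{180}\ge60$. Apply Proposition 1. ■

**Proof of Claim 2.** The row player's payoff vectors are $(354.4,\,320.4)$ and $(318.4,\,598.8)$. The repertoires {Top}, {Bottom} and {Top, Bottom}, with probabilities .04, .16 and .80, reproduce her choices.

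The column player's vectors are $(302,\,321.8,\,330,\,96.4)$ and $(62,\,205.8,\,330,\,674)$. The repertoires {Left, Right}, {Middle, Right}, {Non-Nash, Right} and {Non-Nash}, with probabilities .24, .12, .48 and .16, reproduce his. There are no ties, so Proposition 2(ii) applies. ■

**Proof of Claim 3.** The column player's expected gain from not punishing is 50.4 in one game and 0.96 in the other. In an ordinal pattern he would therefore punish only when his repertoire contains nothing else, and so equally often in both games. By Proposition 1, no counting cost explains the data.

For a QRE representation, give punishment a shock of 10 with probability .25 and 0 otherwise. The row player's gains from the risky action are 10 and $-7.5$. Give that action a shock of $20$, $0$ or $-20$ with probabilities .48, .36 and .16. Set the other shocks to zero. This reproduces the data without ties, so Proposition 2(i) applies. ■

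**Proof of Proposition 4.** Write $R^i=F^i(x^1,x^2)+B^i(x^i)$, where $F^i$ is the gross payoff. The sum $F^1+F^2$ is constant. By Lemma 2, rest points are exactly the saddle points of $F^1+B^1-B^2$, and best replies are unique and continuous. Brouwer's theorem gives existence. Saddle points are interchangeable, so uniqueness of best replies gives uniqueness.

Every $W_j$ is constant, so the last term of (8) has zero real part. Lemma 2 then gives $\operatorname{Re}\kappa<0$ for every eigenvalue.

Under the symmetry assumption, permutations of $A_i$ map rest points to rest points. The unique rest point is therefore invariant, and so is every limit state. Thus $\mu(S)$ depends only on $|S|$. Let $m_k=\mu\{|S|=k\}$. The $r$-th best action is chosen exactly when $S$ contains it and no better action. There are $\binom{M_i-r}{k-1}$ such sets of size $k$. ■
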